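\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\f}{\frac}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Deterministic Embeddings of Sparse Vectors from $\ell_q$ to $\ell_1$\\ in Nearly Optimal Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $1<q\le 7/5$, this note gives a deterministic polynomial-time construction of $m\times N$ matrices that embed all $s$-sparse vectors from $\ell_q$ to $\ell_1$ with distortion $1+\delta$, using $m\le s^{1+\eta}\,{\rm polylog}(N)$ rows. The constants $\delta,\eta>0$ are arbitrary and no relation between $s$ and $N$ is assumed. Deterministic restricted isometries in this nearly linear regime were known for $q=1$. Passing to a uniformly convex norm makes a difference: it yields, for instance, deterministic one-bit compressive sensing from a nearly linear number of signs. The construction imitates $q$-stable random vectors on a very small sample space. A coherence estimate would confine it to $q\le 4/3$, and an incidence bound for jets of polynomials carries it beyond that point. For $7/5<q<2$, the number of rows is $s^{\nu(q)+\eta}\,{\rm polylog}(N)$ with an explicit exponent $\nu(q)<q$. The nearly linear regime is not reached for $q=2$.
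\end{abstract}

\section{Motivation from Deterministic Compressive Sensing}

A vector $x\in\bR^N$ is $s$-sparse if it has at most $s$ nonzero entries. A random matrix with about $s\ln(eN/s)$ rows nearly preserves the Euclidean norm of all such vectors, and this restricted isometry property (RIP) underlies most guarantees for sparse recovery \cite{CanTao,BookCS}. Deterministic matrices with the same property and a comparable number of rows are not known.

Foucart \cite{Fou} proposed to look for deterministic matrices among those that measure the image in $\ell_1$ instead. That is the case $q=2$ of the `$\ell_q$ to $\ell_1$' RIP
\begin{equation}
\label{RIP}
\|x\|_q\le \|Ax\|_1\le(1+\delta)\|x\|_q
\qquad\mbox{for all $s$-sparse }x\in\bR^N .
\end{equation}
He pointed out that this property is enough for sparse recovery and, when $\delta$ is small, for recovery from the signs of the measurements alone. With bounded distortion, he obtained simple constructions having about $s^4$ rows, and he noted that combining \cite{BDFKK} with \cite{Ind07} gives an exponent just below $2$ for almost square matrices.

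Neither application needs $q$ to be equal to $2$. Both go through for any fixed $q\in(1,2]$, with errors measured in $\ell_q$, see Section~\ref{SecRec}. So it is natural to ask whether \eqref{RIP} can be achieved deterministically, with $m$ nearly linear in $s$, for some $q>1$. The answer is yes for a whole interval of exponents. Write $q'=q/(q-1)$ for the conjugate exponent and set
$$
\nu(q):=
\begin{cases}
1 & \mbox{if } 1<q\le 7/5,\\
7/(2q') & \mbox{if } 7/5\le q\le 3/2,\\
3/(2q')+6/q'^2 & \mbox{if } 3/2\le q\le 12/7,\\
4/q' & \mbox{if } 12/7\le q<2 .
\end{cases}
$$

\begin{theorem}
\label{ThmMain}
Fix $q\in(1,2)$ and $\eta,\delta\in(0,1]$. Given $N\ge3$ and $s\in[1:N]$, one can compute deterministically, in time polynomial in $N$, a matrix $A\in\bR^{m\times N}$ satisfying \eqref{RIP} with
$$
m\le C\,s^{\nu(q)+\eta}\,\ln^c(N).
$$
Here $c$ depends only on $q,\eta$ and $C$ depends only on $q,\eta,\delta$. In particular, $m\le Cs^{1+\eta}\ln^c(N)$ for all $q\in(1,7/5]$.
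\end{theorem}

Since \eqref{RIP} forces $m\ge s$, the exponent $\nu(q)=1$ cannot be improved. Concerning the running time, $q$ is taken to be rational, or else available to any precision. The entries of $A$ need only be computed to inverse-polynomial accuracy, because changing each of them by at most $\eps/(mN)$ changes $\|Ax\|_1$ by at most $\eps\|x\|_q$.

Section~\ref{SecKnown} places the result among earlier ones and lists the tools taken from the literature. The proof occupies the next three sections. Section~\ref{SecSign} constructs sign matrices with more cancellation than coherence can certify. Section~\ref{SecTail} uses them to build a matrix $A_0$ for which the entries of $A_0x$ have a Pareto tail determined by $\|x\|_q$. Section~\ref{SecEmb} adds up rows of $A_0$ to complete the proof. Section~\ref{SecRec} draws the consequences for recovery, and Section~\ref{SecOut} describes what is missing as $q$ approaches $2$.

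\section{Earlier Results and Borrowed Tools}
\label{SecKnown}

The closest results known to us are the following.
\begin{itemize}
\item For $q=1$, property \eqref{RIP} holds for scaled adjacency matrices of lossless expanders \cite{BGIKS}, so the expanders of \cite{GUV} give $m\le s^{1+\eta}\,{\rm polylog}(N)$. Theorem~\ref{ThmMain} keeps this regime up to $q=7/5$.
\item For $1<q<2$, random matrices that embed sparse vectors from $\ell_q$ to $\ell_1$ with bounded distortion were given by Friedland and Gu\'edon \cite{FriGue}. Like the embeddings of Johnson and Schechtman \cite{JohSch}, they are modeled on $q$-stable random variables.
\item If the image is measured in $\ell_q$ too, with $1<q<2$, then any matrix needs on the order of $\min\{s^q,N\}$ rows at least \cite{AGR}. Explicit matrices of this kind are given in \cite{GMM} for $s$ proportional to $N$ and $q$ close enough to $1$. Note that $\nu(q)\le\max\{1,4/q'\}<q$, so measuring in $\ell_1$ lowers the exponent for every $q\in(1,2)$.
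\item For $q=2$, one can compose a standard RIP matrix with the embedding of \cite{Ind07}. Coherence then gives the exponent $2$ for all $N$. The exponent $2-\eps$ of \cite{BDFKK} and the recent exponent $3/2+o(1)$ of K\"ummerle and Mixon \cite{KumMix} concern almost square matrices.
\end{itemize}

Several ideas in the proof come from elsewhere. The incidence bound in Lemma~\ref{LemInc} is proved by the polynomial method, as used by Ellenberg, Solymosi, and Zahl for curve tangencies \cite{ESZ} and by Kalev and Ta-Shma for expanders \cite{KalTaS}. We include the argument but do not claim it as new. Concatenating an algebraic code with an inner matrix that obeys a higher-moment bound is the way Guruswami and Rudra \cite{GurRud} list-decode binary codes beyond the Johnson bound. Their list sizes are too large for the present purpose, which is why a third moment replaces their high even moments. The inner matrix is obtained by tensoring, as in \cite{IndSza}. Finally, the weights $u^{-1/q}$ come from the series representation of stable laws \cite{LWZ}, and stable laws and such weights are familiar in sketching \cite{Ind06,AKO}. The difficulty here is to fit all of this on a sample space of size barely above $s$.

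Three published facts are used without proof.
\begin{itemize}
\item[(F1)] \emph{Expanders.} There is an absolute constant $c$ such that, for all $n\ge1$ and $\rho\in(0,1/2]$, one can compute in time polynomial in $n/\rho$ a regular undirected multigraph on $n$ vertices with the following properties. Its degree is a power of two in $[1/\rho,1/\rho^c]$, and its transition operator differs from the averaging operator by at most $\rho$ in $L_2$ operator norm. It suffices to take powers of the $16$-regular graphs of \cite{Alon}, and of any connected $16$-regular graphs with loops for the finitely many small $n$.
\item[(F2)] \emph{Weakly correlated signs} \cite{AGHP}. For $n\ge2$ and $\beta\in(0,1)$, there are random signs $\sigma_1,\ldots,\sigma_n$ with $|\bE[\sigma_i\sigma_j]|\le\beta$ for $i\ne j$, defined on a uniform sample space of size $O(\ln^2(n)/\beta^2)$ and computable in time polynomial in $n/\beta$.
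\item[(F3)] \emph{Norms of sign matrices} \cite{BGN}. For $r\in(1,2]$, there is a constant $C_r$ such that, for all $n,M\ge1$, some $B\in\{\pm1\}^{n\times M}$ satisfies
$$
\|B\|_{r\to2}=\|B^\top\|_{2\to r'}\le C_r\max\{n^{1/2},M^{1/r'}\}.
$$
This existence statement is only applied to one matrix of constant size.
\end{itemize}

\section{Sign matrices beyond coherence}
\label{SecSign}

If the normalized columns of $\Phi\in\{\pm1\}^{n\times N}$ have coherence $\mu$, then
$$
\f1n\|\Phi z\|_1\le\f1{\sqrt n}\|\Phi z\|_2\le\|z\|_2+\sqrt{\mu}\,\|z\|_1
\qquad\mbox{for all }z\in\bR^N.
$$
By the Welch bound, $\mu$ is at least of order $n^{-1/2}$ when $N\ge2n$. Making the last coefficient equal to $\eps$ in this way therefore costs $\eps^{-4}$ rows. The case $k=2$, $r=3/2$ of the next theorem lowers the cost to $\eps^{-7/2}$, in exchange for replacing $\|z\|_2$ by $\|z\|_{3/2}$.

\begin{theorem}
\label{ThmSign}
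Fix $k\in\{1,2\}$, $r\in[1+1/k,2]$, and $\eta>0$, and set
\begin{equation}
\label{Theta}
\theta:=(k+1)\left(\f1k+\f2{r'}\right).
\end{equation}
Given $N\ge3$ and $\eps\in(0,1]$, one can compute in time polynomial in $N/\eps$ a matrix $\Phi\in\{\pm1\}^{n\times N}$ with $n\le C\eps^{-\theta}$ such that
\begin{equation}
\label{SignEst}
\f1n\|\Phi z\|_1\le C\eps^{-\eta}\ln(N)\,\big(\|z\|_r+\eps\|z\|_1\big)
\qquad\mbox{for all }z\in\bR^N .
\end{equation}
The constant $C$ depends only on $r$ and $\eta$.
\end{theorem}

Two lemmas prepare the proof. For a prime $p$, a polynomial $f$ over $\bF_p$, and $y\in\bF_p$, define the jet
$$
J^k_y(f):=\big(f(y),f'(y),\ldots,f^{(k-1)}(y)\big)\in\bF_p^k .
$$
The polynomial $f$ is said to pass through the $p$ points $(y,J_y^k(f))\in\bF_p^{k+1}$. For a set $S$ of polynomials and a set $W\subseteq\bF_p^{k+1}$, let $I(S,W)$ be the number of pairs $(f,w)\in S\times W$ such that $f$ passes through $w$. The first lemma is stated for all $k$, because Section~\ref{SecTail} uses it again with $k$ large.

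\begin{lemma}
\label{LemInc}
Let $k,d\ge1$. If all polynomials in $S$ have degree less than $d$, then
$$
I(S,W)\le|W|+(k+1)\,d\,|S|\,|W|^{1/(k+1)}
\qquad\mbox{for all }W\subseteq\bF_p^{k+1}.
$$
\end{lemma}

\begin{proof}
Set $\Delta:=(k+1)|W|^{1/(k+1)}$. Since $I(S,W)\le p|S|$, one may assume that $W\neq\emptyset$ and $d\Delta<p$. In particular, $d<p$ and $\Delta<p$. Suppose that the inequality fails. Repeatedly delete any point through which at most one remaining polynomial passes, and any polynomial that passes through at most $d\Delta$ remaining points. This destroys at most $|W|+d\Delta|S|$ incidences, so it ends with nonempty sets $S'$ and $W'$.

There are more than $|W|$ monomials in $k+1$ variables whose exponents are all at most $|W|^{1/(k+1)}$. Hence some nonzero polynomial of total degree at most $\Delta$ vanishes on $W'$. Let $P(Y,Z_0,\ldots,Z_{k-1})$ be one of least total degree. For $f\in S'$, the univariate polynomial $P(Y,f,\ldots,f^{(k-1)})$ has degree at most $d\Delta$ and more than $d\Delta$ roots, so it is zero. It follows that $P$ involves at least one of the variables $Z_j$. Take the largest such $j$. The derivative $\partial P/\partial Z_j$ is a nonzero polynomial, because $\Delta<p$.

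Let $w\in W'$ have first coordinate $y$, and let $f\ne g$ in $S'$ pass through $w$. Denote by $e$ the order of vanishing of $f-g$ at $y$. Since $e<d<p$, the derivative $(f-g)^{(i)}$ vanishes to order exactly $e-i$ for each $i\le e$. The jets of $f$ and $g$ agree, so $e\ge k>j$. Now expand
$$
0=P(Y,f,\ldots,f^{(k-1)})-P(Y,g,\ldots,g^{(k-1)})
=\sum_{i=0}^{j}\f{\partial P}{\partial Z_i}(Y,g,\ldots,g^{(k-1)})\,(f-g)^{(i)}+R .
$$
Each term of the remainder $R$ contains at least two factors $(f-g)^{(i)}$ with $i\le j$, so $R$ vanishes at $y$ to order at least $2(e-j)>e-j$. The terms with $i<j$ also vanish to order greater than $e-j$. The coefficient of $(Y-y)^{e-j}$ is therefore a nonzero multiple of $(\partial P/\partial Z_j)(w)$, which must be zero. Thus $\partial P/\partial Z_j$ vanishes on $W'$, contradicting the minimality of the degree of $P$.
\end{proof}

\begin{lemma}
\label{LemInner}
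Fix $r\in(1,2]$ and $\eta>0$. Given $M\ge2$, one can compute in polynomial time a matrix $B\in\{\pm1\}^{n\times M}$ with $n\le CM^{2/r'}$ and $\|B\|_{r\to2}\le CM^\eta\sqrt n$, where $C$ depends only on $r$ and $\eta$.
\end{lemma}

\begin{proof}
Choose a constant $n_0\ge2$ so large that $M_0:=\lceil n_0^{r'/2}\rceil$ satisfies $M_0^\eta\ge2C_r$. By (F3), one can fix once and for all a matrix $B_0\in\{\pm1\}^{n_0\times M_0}$ with $\|B_0\|_{r\to2}\le M_0^\eta\sqrt{n_0}$. The norm $\|\cdot\|_{r\to2}$ is submultiplicative under tensor products. Indeed, if $E$ and $F$ have norm one and $z$ is a matrix of matching size, then Minkowski's inequality in $\ell_{2/r}$ gives
$$
\sum_{i,j}|(EzF^\top)_{i,j}|^2
\le\sum_i\bigg(\sum_l|(Ez)_{i,l}|^r\bigg)^{2/r}
\le\bigg(\sum_l\Big(\sum_i|(Ez)_{i,l}|^2\Big)^{r/2}\bigg)^{2/r}
\le\bigg(\sum_{i,l}|z_{i,l}|^r\bigg)^{2/r}.
$$
Let $a$ be the least integer with $M_0^a\ge M$, and let $B$ consist of $M$ columns of $B_0^{\otimes a}$. Then $n=n_0^a\le(M_0M)^{2/r'}$ and $\|B\|_{r\to2}\le(M_0M)^\eta\sqrt n$.
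\end{proof}

From now on, $d:=\lceil\log_2N\rceil$, and $f_i$ denotes the polynomial whose coefficients are the binary digits of $i-1$. Over any prime field, $f_1,\ldots,f_N$ are distinct and have degree less than $d$.

\begin{proof}[Proof of Theorem~\ref{ThmSign}]
Set $r_0:=1+1/k\le r$ and pick a prime $p$ between $\eps^{-r_0}$ and $2\eps^{-r_0}$. Apply Lemma~\ref{LemInner} with $M=p^k\le4\eps^{-3}$ and with $\eta/4$ in place of $\eta$. This gives a matrix $B$ with $n_1\le Cp^{2k/r'}$ rows, whose columns are indexed by $\bF_p^k$. Define
$$
\Phi_{(y,l),i}:=B_{l,J^k_y(f_i)},
\qquad y\in\bF_p,\quad l\in[1:n_1],\quad i\in[1:N].
$$
The number of rows is $n=pn_1\le C\eps^{-\theta}$. For $z\in\bR^N$ and $w\in\bF_p^{k+1}$, let $h(w)$ be the sum of the $|z_i|$ over all $i$ such that $f_i$ passes through $w$. The block of $\Phi z$ indexed by $y$ is the image under $B$ of a vector dominated entrywise by $h(y,\cdot)$. The Cauchy--Schwarz inequality thus yields
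\begin{equation}
\label{Block}
\f1n\|\Phi z\|_1\le C\eps^{-3\eta/4}\,\f1p\sum_{y\in\bF_p}\|h(y,\cdot)\|_r .
\end{equation}

Let $W$ consist of $j$ points at which $h$ is largest, and let $S_\la:=\{f_i:|z_i|>\la\}$. By Lemma~\ref{LemInc} and the trivial bound $I(S_\la,W)\le p|S_\la|$,
$$
\sum_{w\in W}h(w)=\int_0^\infty I(S_\la,W)\,d\la
\le\int_0^\infty\min\{j,p|S_\la|\}\,d\la+(k+1)\,d\,j^{1/(k+1)}\|z\|_1 .
$$
The last integral equals $\zeta_1+\cdots+\zeta_j$, where $\zeta_1\ge\zeta_2\ge\cdots$ lists each $|z_i|$ exactly $p$ times and is padded with zeros. So the $j$th largest value of $h$ is at most
$$
\f{\zeta_1+\cdots+\zeta_j}{j}+(k+1)\,d\,\|z\|_1\,j^{-1/r_0}.
$$
Apply Hardy's inequality to the first term and sum a harmonic series for the second. This shows that $h\le h_1+h_2$ for two nonnegative functions on $\bF_p^{k+1}$ with
$$
\|h_1\|_r\le r'p^{1/r}\|z\|_r
\qquad\mbox{and}\qquad
\|h_2\|_{r_0}\le Cd\ln(p)\,\|z\|_1 .
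$$
Since $\|\cdot\|_r\le\|\cdot\|_{r_0}$, H\"older's inequality in the variable $y$ now gives
$$
\f1p\sum_{y\in\bF_p}\|h(y,\cdot)\|_r
\le p^{-1/r}\|h_1\|_r+p^{-1/r_0}\|h_2\|_{r_0}
\le r'\|z\|_r+Cd\ln(p)\,\eps\|z\|_1 .
$$
Substituting this into \eqref{Block}, with $\ln(p)\le C\eps^{-\eta/4}$ and $d\le3\ln(N)$, proves \eqref{SignEst}.
\end{proof}

\section{Rows with a Pareto tail}
\label{SecTail}

In this section, $k$, $r$, and $\theta$ are as in Theorem~\ref{ThmSign}, the exponent $q$ lies in $(1,r)$, and
$$
\nu:=\max\{1,\theta/q'\}.
$$
A vector in $\bR^{m}$ is viewed as a random variable on $[1:m]$ with the uniform measure. Probabilities are only a way of counting rows here, since every sample space is enumerated in full.

\begin{theorem}
\label{ThmTail}
Fix $\eta,v\in(0,1]$. Given $N\ge3$ and $s\in[1:N]$, one can compute in time polynomial in $N$ a matrix $A_0\in\bR^{m_0\times N}$ with
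$$
m_0\le C\,s^{\nu+c\eta}\,\ln^{c/\eta}(N),
$$
where $c=c(q,r)$ and $C=C(q,r,\eta,v)$, such that the following holds. For every $s$-sparse $x\in\bR^N$ with $\|x\|_q=1$, there is a decomposition $A_0x=X+Y+Z$ satisfying
\begin{itemize}
\item[{\rm(a)}] $\min\{v,\la^{-q}\}-4v^2\le\bP[|X|\ge\la]\le\la^{-q}$ for all $\la>0$,
\item[{\rm(b)}] $\bE[Y^2]\le 4(2-q)^{-1}\,v^{1-2/q}$,
\item[{\rm(c)}] $\bE|Z|\le(4+3q')\,v^{2/q'}$.
\end{itemize}
\end{theorem}

Here is the idea. A row of $A_0$ is a sum of layers, each of which selects one bucket of a hash function and gives its members a common weight. If there are $b$ buckets, then choosing the bucket takes $b$ sample points. Making the small terms inside it cancel takes about $(s/b)^{\theta/q'}$ sample points, by Theorem~\ref{ThmSign}. The product is at most $s^\nu$ for all $b\in[1,s]$. So one string of about $\nu\log_2 s$ bits can serve all layers, each of them cutting it into a bucket part and a sign part at a different place.

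\medskip\noindent\emph{Parameters.}
Let $K$ be a sufficiently large constant depending on $q,r,\eta,v$. Pick a prime $p$ between $(K\ln N)^{4/\eta}$ and twice that number. Let $t$ be the least integer with $p^t\ge sp$, and set
$$
g:=1+\lceil\eta(t+1)\rceil,\qquad
\La:=p^g,\qquad
V:=\La^{3/(1/q-1/r)},\qquad
\beta:=(\La V)^{-2}.
$$
These choices ensure that
\begin{equation}
\label{Param}
p^t<sp^2,\qquad
\max\{p^2,p^{\eta t}\}\le\La\le s^\eta p^5,\qquad
t+g\le9\ln N\le p,\qquad
\f2p\le v^2 .
\end{equation}

\medskip\noindent\emph{Layers.}
For each $j\in[0:t-1]$, cut $(p^{-j-1},p^{-j}]$ into half-open intervals of length $p^{-j-g}$. These intervals are the layers of level $j$. A layer $L$ has length $|L|$ and right endpoint $u_L$. The layers partition $(p^{-t},1]$, and there are at most $t\La\le\La^2$ of them.

\medskip\noindent\emph{Sign matrices.}
For each level $j$, let $\Phi^{(j)}$ be the matrix of Theorem~\ref{ThmSign}, with $\eta/4$ in place of $\eta$ and with
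$$
\eps_j:=\La^{-1}p^{-(t-j)/q'}
$$
in place of $\eps$. It has $n_j\le C\La^\theta p^{\nu(t-j)}$ rows, indexed by the residues modulo $n_j$. Since $\eps_j^{-\eta/4}\le(\La p^t)^{\eta/4}\le\La^{1/2}$, it satisfies
\begin{equation}
\label{SignLevel}
\f1{n_j}\|\Phi^{(j)}z\|_1\le C\La^{1/2}\ln(N)\,\big(\|z\|_r+\eps_j\|z\|_1\big)
\qquad\mbox{for all }z\in\bR^N .
\end{equation}
Here and in the proof below, the constants denoted by $C$ do not depend on $K$. Let $T$ be the least integer such that $p^{T-j-g}\ge n_j$ for all $j$. As $\nu\ge1$,
\begin{equation}
\label{SizeT}
p^T\le Cp\,\La^{1+\theta}p^{\nu t}.
\end{equation}

\medskip\noindent\emph{The sample space.}
It is the product of three uniform spaces, which supply three independent objects.
\begin{itemize}
\item A point $y\in\bF_p$.
\item Signs $\sigma_{L,i}$, indexed by layers $L$ and by $i\in[1:N]$, whose pairwise correlations are at most $\beta$ in absolute value. They come from (F2).
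\item Strings $b_L\in\bF_p^T$, each uniformly distributed, such that
\begin{equation}
\label{Pair}
\bP[b_L\in E,\;b_{L'}\in E']\le\bP[b_L\in E]\,\bP[b_{L'}\in E']+\La^{-5}
\end{equation}
for all $L\ne L'$ and all $E,E'\subseteq\bF_p^T$.
\end{itemize}
To obtain the strings, take the graph of (F1) on $\bF_p^T$ with $\rho=\La^{-5}$, and call its degree $D$. Label the edges at each vertex by the elements of $\bF_D$, and assign distinct elements $\alpha_L\in\bF_D$ to the layers. Choose a vertex $b$ and two elements $e,e'\in\bF_D$ uniformly, and let $b_L$ be the neighbor of $b$ along the edge labeled $e+\alpha_Le'$. For $L\ne L'$, the two labels are independent and uniform. Hence $b_L$ and $b_{L'}$ are the endpoints of a stationary two-step walk, which gives \eqref{Pair}.

\medskip\noindent\emph{The rows.}
Let $L$ be a layer of level $j$. Set $\chi_{L,i}:=1$ if the first $j+g$ coordinates of $b_L$ coincide with $J_y^{j+g}(f_i)$, and $\chi_{L,i}:=0$ otherwise. Read the other $T-j-g$ coordinates of $b_L$ as an integer in base $p$, and let $\iota_L$ be its residue modulo $n_j$. The matrix $A_0$ has one row $a\in\bR^N$ for each sample point, namely
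\begin{equation}
\label{Row}
a_i:=\sum_{j=0}^{t-1}\ \sum_{L\ {\rm of\ level}\ j}u_L^{-1/q}\,\chi_{L,i}\,\sigma_{L,i}\,\Phi^{(j)}_{\iota_L,i},
\qquad i\in[1:N].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{ThmTail}]
The number of sample points is at most $p\cdot C\ln^2(\La^2N)\beta^{-2}\cdot p^TD^2$. By \eqref{Param} and \eqref{SizeT}, this is at most $Cs^{\nu+c\eta}p^c$ for some $c=c(q,r)$. The announced bound on $m_0$ follows after enlarging $c$, and every step of the construction takes polynomial time.

Fix an $s$-sparse vector $x$ with $\|x\|_q=1$. Below, $i$ runs over the support of $x$, and $w_i:=|x_i|^q$, so that $\sum_iw_i=1$. By \eqref{Row}, the random variable $\langle a,x\rangle$ is a sum of terms indexed by the pairs $(L,i)$. The term $(L,i)$ has absolute value $\chi_{L,i}(u_L/w_i)^{-1/q}$. Call $(L,i)$ a hit if $\chi_{L,i}=1$. For each value of $y$, this happens with conditional probability $|L|$. Since $u_L$ is the right endpoint of $L$, every nonincreasing function $\varphi\ge0$ on $(0,\infty)$ satisfies
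\begin{equation}
\label{Compare}
\bE\sum_{L,i}\chi_{L,i}\,\varphi\Big(\f{u_L}{w_i}\Big)
=\sum_{L,i}|L|\,\varphi\Big(\f{u_L}{w_i}\Big)
\le\sum_i\int_0^\infty\varphi\Big(\f u{w_i}\Big)du
=\int_0^\infty\varphi(u)\,du .
\end{equation}
A pair $(L,i)$ is called large if $u_L/w_i\le v$, medium if $v<u_L/w_i\le V$, and small if $u_L/w_i>V$.

\medskip\noindent\emph{Step 1: two large hits rarely occur together.}
Let $H$ be the number of large hits. The claim is that
\begin{equation}
\label{TwoHits}
\bE\big[H\,\one_{\{H\ge2\}}\big]\le3v^2 .
\end{equation}
For a layer $L$ of level $j$, let $S_L$ be the set of polynomials $f_i$ such that $(L,i)$ is large. Then $|S_L|\le v/u_L\le p^{j+1}$, and \eqref{Compare} gives
\begin{equation}
\label{Intensity}
\sum_L|L|\,|S_L|=\bE[H]\le v .
\end{equation}
Let $W\subseteq\bF_p^{j+g+1}$ be the set of points through which at least two members of $S_L$ pass. One has $2|W|\le I(S_L,W)\le p^{j+2}$, so Lemma~\ref{LemInc}, applied to jets of length $j+g$, implies that
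$$
I(S_L,W)\le2(j+g+1)\,d\,|S_L|\,p^{(j+2)/(j+g+1)} .
$$
As $g-1\ge\eta(j+2)$, the exponent of $p$ is at most $1/(1+\eta)\le1-\eta/2$. Moreover, $2(j+g+1)d\le54\ln^2(N)$ while $p^{\eta/2}\ge K^2\ln^2(N)$. For $K$ large enough, it follows that $I(S_L,W)\le vp\,|S_L|$. Now a large hit $(L,i)$ shares its layer with another large hit exactly when $(y,J^{j+g}_y(f_i))\in W$. The expected number of such hits in the layer $L$ is thus $|L|\,I(S_L,W)/p\le v|L||S_L|$. By \eqref{Intensity}, these expectations add up to at most $v^2$.

On the event $\{H\ge2\}$, each of the remaining large hits is alone in its layer and is accompanied by a large hit in another layer. Their number is at most the number of ordered pairs of distinct layers that both contain a large hit. Given $y$, whether $L$ contains a large hit depends only on $b_L$, and the probability that it does is at most $|L||S_L|$. By \eqref{Pair} and \eqref{Intensity}, the expected number of these ordered pairs is at most $v^2+\La^4\La^{-5}\le2v^2$. This proves \eqref{TwoHits}.

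\medskip\noindent\emph{Step 2: the large terms.}
Write the sum of the large terms as $X+Z_1$, where $X$ is its restriction to the event $\{H=1\}$ and $Z_1$ its restriction to $\{H\ge2\}$. Given $\la>0$, set $u:=\min\{v,\la^{-q}\}$ and let $H_u\le H$ count the hits with $u_L\le uw_i$. The indicator function of $\{|X|\ge\la\}$ is $H_u\one_{\{H=1\}}$. Hence, by \eqref{Compare} and \eqref{TwoHits},
$$
\bE[H_u]-3v^2\le\bP[|X|\ge\la]\le\bE[H_u]\le u .
$$
For $z\in(0,1]$, the layers contained in $(0,z]$ have total length at least $z-p^{-t}-z/p$, because a layer containing $z$ has length at most $zp^{1-g}\le z/p$. Summing over the at most $s$ values $z=uw_i$ gives
$$
\bE[H_u]\ge u-sp^{-t}-\f1p\ge u-\f2p\ge u-v^2 .
$$
This establishes (a). To bound $Z_1$, separate the terms according to whether $u_L/w_i\ge v^2$ or not, and apply \eqref{TwoHits} to the former and \eqref{Compare} to the latter:
\begin{equation}
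\label{Z1}
\bE|Z_1|\le3v^2\cdot v^{-2/q}+\int_0^{v^2}u^{-1/q}\,du=(3+q')\,v^{2/q'}.
\end{equation}

\medskip\noindent\emph{Step 3: the medium terms.}
Let $M$ be the sum of the medium terms, $M_1$ the sum of their absolute values, and $M_2$ the sum of their squares. Neither $M_1$ nor $M_2$ depends on the signs $\sigma_{L,i}$, and averaging over these signs alone gives $\bE_\sigma[M^2]\le M_2+\beta M_1^2$. Write $M=Y+Z_2$, where $Y$ is the restriction of $M$ to the event $\{\beta M_1^2\le M_2\}$. By \eqref{Compare},
$$
\bE[Y^2]\le2\,\bE[M_2]\le2\int_0^\infty\max\{u,v\}^{-2/q}\,du=\f4{2-q}\,v^{1-2/q},
$$
which is (b). On the complementary event, $\bE_\sigma|M|\le\sqrt{2\beta}\,M_1$. Therefore
\begin{equation}
\label{Z2}
\bE|Z_2|\le\sqrt{2\beta}\int_0^Vu^{-1/q}\,du=\f{\sqrt2\,q'V^{1/q'}}{\La V}\le2q'v^2 .
\end{equation}

\medskip\noindent\emph{Step 4: the small terms.}
Let $Z_3$ be their sum. For a layer $L$ of level $j$, define $z_L\in\bR^N$ by $(z_L)_i:=x_iu_L^{-1/q}\chi_{L,i}\sigma_{L,i}$ if $(L,i)$ is small, and $(z_L)_i:=0$ otherwise. The layer contributes $(\Phi^{(j)}z_L)_{\iota_L}$ to $Z_3$. The vector $z_L$ depends on $y$, on the signs, and on the first $j+g$ coordinates of $b_L$, whereas $\iota_L$ depends on the other coordinates of $b_L$. So $\iota_L$ is independent of $z_L$. It takes each value with probability at most $2/n_j$, because $p^{T-j-g}\ge n_j$. Thus \eqref{SignLevel} gives
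\begin{equation}
\label{PreZ3}
\bE|Z_3|\le C\La^{1/2}\ln(N)\sum_{j=0}^{t-1}\ \sum_{L\ {\rm of\ level}\ j}\big(\bE\|z_L\|_r+\eps_j\,\bE\|z_L\|_1\big).
\end{equation}
Since $r>q$, Jensen's inequality and \eqref{Compare} show that each of the at most $\La^2$ layers satisfies
$$
\bE\|z_L\|_r\le\bigg(\int_0^\infty\max\{u,V\}^{-r/q}\,du\bigg)^{1/r}=CV^{1/r-1/q}=C\La^{-3}.
$$
Next, sparsity gives $\|x\|_1\le s^{1/q'}\le p^{t/q'}$. Consequently, for each $j$,
$$
\eps_j\sum_{L\ {\rm of\ level}\ j}\bE\|z_L\|_1
\le\eps_j\,\|x\|_1\int_0^{p^{-j}}u^{-1/q}\,du
\le q'\eps_j\,p^{(t-j)/q'}=\f{q'}\La .
$$
Inserting both estimates into \eqref{PreZ3}, and recalling that $\La^{1/2}\ge p\ge(K\ln N)^4$, one obtains
\begin{equation}
\label{Z3}
\bE|Z_3|\le\f{Ct\ln(N)}{\La^{1/2}}\le\f{C}{K^4}\le v^2
\end{equation}
for $K$ large enough. Set $Z:=Z_1+Z_2+Z_3$. Since $v^2\le v^{2/q'}$, property (c) follows from \eqref{Z1}, \eqref{Z2}, and \eqref{Z3}.
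\end{proof}

\section{Embedding of $s$-sparse vectors from $\ell_q^N$ to $\ell_1^m$}
\label{SecEmb}

Symmetric random variables with tail $\la^{-q}$ are attracted to a $q$-stable law, whatever the rest of their distribution looks like. Adding up a constant number of rows of $A_0$ should therefore erase all information about $x$ except $\|x\|_q$. Choosing these rows along a walk in an expander multiplies the number of rows by a constant only.

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
First choose $k$ and $r>q$, with $\theta$ given by \eqref{Theta}.
\begin{itemize}
\item If $q<3/2$, take $k=2$ and $r=3/2$, so that $\theta=7/2$.
\item If $3/2\le q<12/7$, take $k=2$ and $r$ slightly above $q$, so that $\theta=3/2+6/r'$.
\item If $q\ge12/7$, take $k=1$ and $r=2$, so that $\theta=4$.
\end{itemize}
In all cases, one can ensure that $\max\{1,\theta/q'\}\le\nu(q)+\eta/2$.

Let $G\ge2$ be an integer, to be chosen in terms of $q$ and $\delta$. Apply Theorem~\ref{ThmTail} with $v:=G^{-2/3}$, and with its parameter $\eta$ small enough for the exponent of $s$ in $m_0$ to be at most $\nu(q)+\eta$. Call the rows of $A_0$ by $a(\omega)$, $\omega\in[1:m_0]$. Take the graph of (F1) on $[1:m_0]$ with $\rho=G^{-2}$. For each walk $(\omega_1,\ldots,\omega_G)$ in this graph, counted with the multiplicities of its edges, and for each $\tau\in\{\pm1\}^G$, form the row
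$$
G^{-1/q}\sum_{l=1}^G\tau_l\,a(\omega_l).
$$
The resulting matrix $A_1$ has $m\le C(G)\,m_0$ rows. It will be shown that there is a constant $\gamma>0$, depending only on $q$, such that
\begin{equation}
\label{Limit}
\f1m\|A_1x\|_1\longrightarrow\gamma\qquad\mbox{as }G\to\infty,
\end{equation}
uniformly in $N$, in $s$, and in the $s$-sparse vector $x$ with $\|x\|_q=1$. One then fixes $G$ so that the left-hand side is within $\gamma\delta/3$ of $\gamma$. As $(1+\delta/3)/(1-\delta/3)\le1+\delta$, the matrix $A:=A_1/(m\gamma(1-\delta/3))$ has all the required properties.

Write $A_0x=X+Y+Z$ as in Theorem~\ref{ThmTail}. Each $\omega_l$ is uniformly distributed, and the signs $\tau_l$ are independent of each other and of the walk. By (b) and (c),
\begin{align*}
\bE\bigg|G^{-1/q}\sum_{l=1}^G\tau_lY(\omega_l)\bigg|
&\le G^{1/2-1/q}\,\bE[Y^2]^{1/2}\le\f{2}{\sqrt{2-q}}\,(Gv)^{1/2-1/q},\\
\bE\bigg|G^{-1/q}\sum_{l=1}^G\tau_lZ(\omega_l)\bigg|
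&\le G^{1/q'}\,\bE|Z|\le(4+3q')\,(Gv^2)^{1/q'} .
\end{align*}
Both bounds tend to zero, since $Gv=G^{1/3}$, $Gv^2=G^{-1/3}$, and $1<q<2$. It remains to consider $U:=G^{-1/q}\sum_l\tau_lX(\omega_l)$, for which one uses the identity
\begin{equation}
\label{AbsCos}
\bE|U|=\f2\pi\int_0^\infty\f{1-\bE[\cos(\xi U)]}{\xi^2}\,d\xi .
\end{equation}
For $\xi>0$, set $\phi:=\cos(\xi G^{-1/q}X)$ and $\psi(\xi):=G\,\bE[1-\phi]\ge0$. Averaging over the signs gives $\bE[\cos(\xi U)]=\bE[\phi(\omega_1)\cdots\phi(\omega_G)]$. This expectation involves $G-1$ transition operators, separated by multiplications by $\phi$, and all these operators are contractions of $L_2$. Replacing the transition operators one at a time by the averaging operator shows that
\begin{equation}
\label{Walk}
\bigg|\bE[\cos(\xi U)]-\Big(1-\f{\psi(\xi)}G\Big)^G\bigg|\le G\rho=\f1G .
\end{equation}
Also, $1-\prod_l\phi_l\le\sum_l(1-\phi_l)$ for any numbers $\phi_l\in[-1,1]$, so that
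\begin{equation}
\label{Dom}
0\le1-\bE[\cos(\xi U)]\le\min\{2,\psi(\xi)\}.
\end{equation}

To evaluate $\psi$, write
$$
\psi(\xi)=\int_0^\infty\xi\sin(\xi\la)\;G\,\bP\big[|X|\ge G^{1/q}\la\big]\,d\la .
$$
Property (a) says that
$$
0\le\la^{-q}-G\,\bP\big[|X|\ge G^{1/q}\la\big]\le e_G(\la):=\min\big\{\la^{-q},\,(\la^{-q}-G^{1/3})_++4G^{-1/3}\big\}.
$$
Because $1<q<2$, the integral $\kappa_1:=\int_0^\infty\la^{-q}|\sin\la|\,d\la$ is finite, and
$$
\kappa:=\int_0^\infty\la^{-q}\sin(\la)\,d\la=q\int_0^\infty\la^{-q-1}(1-\cos\la)\,d\la>0 .
$$
It follows that $\psi(\xi)\le\kappa_1\xi^q$ and that
$$
|\psi(\xi)-\kappa\xi^q|\le\int_0^\infty\xi\,|\sin(\xi\la)|\,e_G(\la)\,d\la .
$$
The right-hand side does not involve $N$, $s$, or $x$, and it tends to zero by dominated convergence. In view of \eqref{Walk}, for each $\xi>0$, the quantity $\bE[\cos(\xi U)]$ converges to $\exp(-\kappa\xi^q)$ uniformly in $N,s,x$. By \eqref{Dom}, the integrand in \eqref{AbsCos} is bounded by the integrable function $\min\{2,\kappa_1\xi^q\}/\xi^2$. A second application of dominated convergence proves \eqref{Limit} with
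$$
\gamma=\f2\pi\int_0^\infty\f{1-\exp(-\kappa\xi^q)}{\xi^2}\,d\xi ,
$$
and this completes the proof.
\end{proof}

\begin{remark}
The constant $C(G)$ grows at least exponentially with $G$, and the power of $\ln(N)$ is large. Theorem~\ref{ThmMain} is a statement about exponents, and its matrices are far less practical than those of \cite{Fou}.
\end{remark}

\section{Consequences for sparse and one-bit recovery}
\label{SecRec}

The two corollaries below adapt standard arguments for $q=2$, see \cite{BookCS,Flavors}. Their interest is that, for $1<q\le7/5$, Theorem~\ref{ThmMain} meets their hypotheses deterministically with $s^{1+\eta}\,{\rm polylog}(N)$ measurements. As usual, $\sigma_s(x)_1$ is the $\ell_1$-distance from $x$ to the set of $s$-sparse vectors.

\begin{corollary}
Let $q\in(1,2)$ and $k:=\lceil4^{q'}\rceil$. Suppose that $A$ satisfies \eqref{RIP} with $\delta=1$ on $(k+1)s$-sparse vectors. For $x\in\bR^N$, let $y=Ax+e$ with $\|e\|_1\le\eps$, and let $x^\sharp$ minimize $\|z\|_1$ subject to $\|Az-y\|_1\le\eps$. Then, for an absolute constant $C$,
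$$
\|x-x^\sharp\|_q\le C\,\f{\sigma_s(x)_1}{s^{1-1/q}}+C\eps .
$$
\end{corollary}

\begin{proof}
Given $z\in\bR^N$, let $S$ index its $s$ largest entries in absolute value. Let $T_1,T_2,\ldots$ index the following ones in decreasing order, in groups of $ks$. Then $\|z_{T_{l+1}}\|_q\le(ks)^{-1/q'}\|z_{T_l}\|_1$, so that
$$
\|z_S\|_q\le\|Az_{S\cup T_1}\|_1\le\|Az\|_1+2\sum_{l\ge2}\|z_{T_l}\|_q\le\|Az\|_1+\f{\|z_{S^c}\|_1}{2s^{1/q'}} .
$$
This is the $\ell_q$-robust null space property of order $s$ with constants $1/2$ and $1$. By \cite[Theorem~4.25]{BookCS}, it implies that
$$
\|z-x\|_q\le Cs^{-1/q'}\big(\|z\|_1-\|x\|_1+2\sigma_s(x)_1\big)+C\|A(z-x)\|_1
$$
for all $x$ and $z$. It suffices to take $z=x^\sharp$.
\end{proof}

The second corollary relies on a distortion close to one and on the uniform convexity of $\ell_q$, so its proof has no counterpart for $q=1$.

\begin{corollary}
\label{CorBit}
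Let $q\in(1,2)$ and suppose that $A$ satisfies \eqref{RIP} on $2s$-sparse vectors. Let $x$ be $s$-sparse with $\|x\|_q=1$, and let $y={\rm sgn}(Ax+e)\in\{\pm1\}^m$ for some $e\in\bR^m$. If $x^\sharp$ maximizes $\langle A^\top y,z\rangle$ among the $s$-sparse vectors $z$ with $\|z\|_q=1$, then
$$
\|x-x^\sharp\|_q^2\le\f{8}{q-1}\,\big(\delta+2\|e\|_1\big).
$$
\end{corollary}

\begin{proof}
One has $\langle y,Ax^\sharp\rangle\ge\langle y,Ax\rangle\ge\|Ax\|_1-2\|e\|_1\ge1-2\|e\|_1$. The midpoint $z:=(x+x^\sharp)/2$ is $2s$-sparse, so $(1+\delta)\|z\|_q\ge\langle y,Az\rangle\ge1-2\|e\|_1$. Together with $\|z\|_q\le1$, this gives $1-\|z\|_q\le\delta+2\|e\|_1$. The uniform convexity inequality of \cite{BCL} for two unit vectors of $\ell_q$ reads
$$
\|z\|_q^2+\f{q-1}4\,\|x-x^\sharp\|_q^2\le1 ,
$$
and the conclusion follows from $1-\|z\|_q^2\le2(1-\|z\|_q)$.
\end{proof}

The vector $x^\sharp$ is found by a single thresholding step: keep the $s$ entries of $A^\top y$ that are largest in absolute value, raise their absolute values to the power $q'-1$ while retaining their signs, and normalize. Thus, for any fixed accuracy, $s^{1+\eta}\,{\rm polylog}(N)$ deterministic sign measurements determine every $s$-sparse vector on the unit sphere of $\ell_{7/5}$ to that accuracy. For comparison, the combinatorial schemes of \cite{GNJN,ABK} include exact identification of the support, a task that needs a number of signs quadratic in $s$ up to logarithmic factors \cite{ABK}. The error in Corollary~\ref{CorBit} is measured in $\ell_q$, however, and a small error in this sense does not force a small Euclidean angle.

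\section{Outlook on the Euclidean case}
\label{SecOut}

The case $q=2$ raised in \cite{Fou} is not settled here. What Theorem~\ref{ThmMain} gives for it, through $\|x\|_2\le\|x\|_{7/5}\le s^{3/14}\|x\|_2$, is an `$\ell_2$ to $\ell_1$' embedding with a nearly linear number of rows and a distortion of order $s^{3/14}$.

The restriction $q\le7/5$ has a single source. Sections~\ref{SecTail} and~\ref{SecEmb} use the sign matrices only through the statement of Theorem~\ref{ThmSign}. Any explicit family obeying \eqref{SignEst} with $n\le C\eps^{-\theta}$ rows would give the nearly linear regime for all $q<r$ with $q'\ge\theta$. To cover every $q<2$, it would be enough to bring both $r$ and $\theta$ arbitrarily close to $2$.

This is a problem about list decoding. Write $F$ for the factor $C\eps^{-\eta}\ln(N)$ in \eqref{SignEst}. If $l$ columns of $\Phi$ have normalized correlation at least $2F\eps$ with some word in $\{\pm1\}^n$, then applying \eqref{SignEst} to their indicator vector gives $l\le\eps^{-r'}$. The columns therefore form a binary code of length about $\eps^{-\theta}$ that is list-decodable up to relative radius $1/2-F\eps$. The smallest exponent known to us for explicit codes of this kind is $3+o(1)$, and it comes with much longer lists \cite{GurRud}. A natural next step is to reach $\theta$ close to $3$ with lists of size about $\eps^{-3}$ in the form \eqref{SignEst}, which would extend the nearly linear regime to all $q<3/2$. Going further along this route would improve the exponent for explicit list-decodable codes as well.

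\end{document}
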